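\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\DR}{D_{\mathrm R}}
\newcommand{\ucov}{\mathrm{ucov}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}

\title{\bfseries\Large Keyl's Measurement Attains the Covariant Hoeffding Exponent in Every Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
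\maketitle

\begin{abstract}
We consider tests on $n$ copies of a $d$-dimensional state that consist of a
unitary-covariant measurement and an arbitrary classical decision rule.
Hayashi and Cheng proved that Keyl's measurement has the best Hoeffding
exponent in this class for faithful qubit states, and asked whether this
holds for $d>2$.

We prove that it holds in every finite dimension, including for singular
states and composite hypotheses, and obtain single-letter formulas for the
covariant Hoeffding and Chernoff exponents. At each blocklength, any
covariant test can be replaced by a deterministic rule for Keyl's
measurement whose errors are larger by a factor of at most
$C_d(n+1)^{5d^2}$, for all input states simultaneously.

For faithful states, we also show that the covariant Stein exponent at
tolerance $\epsilon$ exceeds the reverse relative entropy by
$O(\epsilon^3)$. This order is exact when the states do not commute and the
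null state has simple spectrum.
\end{abstract}

\section{Introduction}

\subsection{Covariant tests and Keyl's measurement}

Let $\rho$ and $\sigma$ be states on $\mathbb C^d$. A test between
$\rho^{\otimes n}$ and $\sigma^{\otimes n}$ wrongly rejects $\rho$ with
probability $\alpha_n$ and wrongly accepts it with probability $\beta_n$.
The Hoeffding exponent is the best decay rate of $\alpha_n$ when $\beta_n$
must decay at rate $r$. The Stein exponent is the best decay rate of
$\beta_n$ when $\alpha_n\le\epsilon$. For unrestricted measurements both
are known~\cite{HP,ON,Hay07,Nag,ANSV}. We require the measurement to be
covariant under simultaneous unitary rotations of the copies, and leave
the decision rule free.

The principal example is Keyl's measurement~\cite{Keyl}. It outputs an
estimate $\tau$ of the input $X$, with large-deviation rate given by the
reverse relative entropy $\DR(\tau\Vert X)$. Grootveld, Maloney, Pollack,
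and Wu~\cite{GMPW} proved that no consistent covariant tomography protocol
has a larger rate function. The same quantity is the Stein exponent against
a full orbit of phase rotations~\cite{HF}, and the best unitarily invariant
Stein exponent of a universal test against faithful
alternatives~\cite{FVK}. These results do not settle the covariant testing
problem, because a covariant outcome may contain more than a state estimate.

Hayashi and Cheng~\cite{HC} studied this problem for faithful states. They
showed that other covariant measurements can outperform Keyl's in the Stein
and strong-converse regimes. In the Hoeffding regime they proved that
Keyl's measurement is optimal for qubits, using isoperimetry on the Bloch
sphere. For $d>2$ they gave upper and lower bounds and left optimality
open~\cite[Section~6]{HC}. They also proved that the covariant Stein
exponent exceeds $\DR(\rho\Vert\sigma)$ by $O(\epsilon^{1/(s-1)})$, where
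$s\ge2$ is the number of distinct eigenvalues of $\rho$.

\subsection{Main results}

We answer the open question affirmatively and sharpen the small-error
bound. Table~\ref{tab:summary} compares the results with those
of~\cite{HC}.

\begin{table}[ht]
\centering\small
\caption{Results for covariant measurements. The last row concerns faithful
states.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.2cm}
>{\raggedright\arraybackslash}p{4.7cm}
>{\raggedright\arraybackslash}p{6.3cm}@{}}
\toprule
 & Hayashi and Cheng & This paper\\
\midrule
Exact Hoeffding exponent
& Two faithful qubit states
& Any $d$ and any two sets of states (Theorem~\ref{thm:hoeffding})\\
Polynomial comparison with a Keyl rule
& Qubits and two decisions; the rule and the factor depend on the states
& Any $d$ and any finite number of decisions; one rule and one factor for
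all states (Theorem~\ref{thm:comparison})\\
Excess of the Stein exponent over $\DR$
& $O(\epsilon^{1/(s-1)})$
& $O(\epsilon^3)$, and $\Theta(\epsilon^3)$ if $s=d$ and
$[\rho,\sigma]\ne0$ (Theorem~\ref{thm:stein})\\
\bottomrule
\end{tabular}
\end{table}

For two faithful states, the covariant Hoeffding exponent is therefore
\[
 \min_{\tau:\,\DR(\tau\Vert\sigma)\le r}\DR(\tau\Vert\rho)
\]
in every dimension. The same argument gives the covariant Chernoff exponent
of any finite family of states (Theorem~\ref{thm:chernoff}). The cubic
lower bound on the Stein exponent shows that the polynomial factor in the
comparison cannot be replaced by a constant (Remark~\ref{rem:unbounded}).

The outline of the Hoeffding converse is taken from
\cite[Appendix~J]{HC}: reduce to one seed vector in a Schur block, find a
rotation at which both likelihoods are large, and integrate over nearby
rotations. The main new step is a maximum principle for the \emph{smaller}
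of two matrix coefficients on $GL(d)$ (Proposition~\ref{prop:maximum}),
which replaces isoperimetry. It rests on a form of Kostant's quadratic
equations for highest-weight orbits~\cite{Lic}; the related Casimir
identity was used for Wehrl-type inequalities in~\cite{Sug}. A
minimum-modulus estimate of Beurling's type~\cite{Beu} then makes the
integration uniform in the states.

\section{Operational setting and notation}

The dimension $d\ge2$ is fixed, $\cD_d$ is the set of density operators on
$\mathbb C^d$, and logarithms have base $e$. States may be singular except
in Section~\ref{sec:stein}. We write $dU$ for Haar probability measure on
$U(d)$, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and
$(x)_+=\max\{x,0\}$.

\subsection{Covariant measurements and decision rules}

Let $M$ be a POVM on $(\mathbb C^d)^{\otimes n}$ whose outcomes lie in a
standard Borel space $\Omega$ with a jointly Borel action of $U(d)$. It is
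covariant if $M(UA)=U^{\otimes n}M(A)(U^\dagger)^{\otimes n}$ for all
unitaries $U$ and Borel sets $A$. Put $M(f)=\int f\,dM$. A rule with $L$
decisions is a family of Borel functions $f_1,\dots,f_L\ge0$ with sum one,
and its effects are $T_j=M(f_j)$. A binary test is specified by its
acceptance effect $T=M(f)$.

\subsection{Error exponents}

For nonempty sets $\cA,\cB\subseteq\cD_d$ and a test $T_n$, let
\[
 \alpha_n=\sup_{\rho\in\cA}\Tr\rho^{\otimes n}(I-T_n),\qquad
 \beta_n=\sup_{\sigma\in\cB}\Tr\sigma^{\otimes n}T_n .
\]
The Hoeffding exponent $H^{\ucov}(r\mid\cA\mid\cB)$ is the supremum of
$\liminf_n(-n^{-1}\log\alpha_n)$ over sequences of covariant tests with
$\liminf_n(-n^{-1}\log\beta_n)\ge r$. Fixing the measurement to be Keyl's
gives $H^{\mathrm K}$. The Chernoff exponent of $\rho_1,\dots,\rho_L$ is the
supremum, over rules with $L$ decisions and measurements in the given
class, of the liminf decay rate of $\max_j\Tr\rho_j^{\otimes n}(I-T_j)$.

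For two faithful states, $B^{\ucov}_\epsilon(\rho\Vert\sigma)$ is the decay
rate of the least $\beta_n$ among covariant tests with
$\alpha_n\le\epsilon$. This rate exists by \cite[Theorem~4.1]{HC}.

\subsection{Reverse relative entropy and the Keyl law}

Let $\Delta_k$ denote the $k$th leading principal minor and $H$ the Shannon
entropy. For $\tau=U\diag(t)U^\dagger$ with
$t_1\ge\dots\ge t_d\ge t_{d+1}=0$, set
\begin{equation}\label{eq:DR}
 \DR(\tau\Vert X)=-H(t)-\sum_{k=1}^d(t_k-t_{k+1})\log\Delta_k(U^\dagger XU).
\end{equation}
Terms with zero coefficient are omitted, and the value $+\infty$ is
allowed. The value does not depend on the choice of $U$.

Schur--Weyl duality gives
$X^{\otimes n}\simeq\bigoplus_\lambda\pi_\lambda(X)\otimes I_{m_\lambda}$,
where $\lambda$ runs over partitions of $n$ with at most $d$ rows. The
representation $\pi_\lambda$ acts on a space $\cQ_\lambda$ of dimension
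$d_\lambda$, and \cite[Lemma~2.2]{GMPW}
\begin{equation}\label{eq:dims}
 d_\lambda\le(n+1)^{d(d-1)/2},\qquad
 (n+d)^{-d(d+1)/2}\le m_\lambda e^{-nH(\lambda/n)}\le1 .
\end{equation}

Let $v_\lambda$ be a unit highest-weight vector. A vector is
\emph{coherent} if it is a nonzero multiple of $\pi_\lambda(U)v_\lambda$
for a unitary $U$. By the QR decomposition, $\pi_\lambda(g)$ preserves
coherence for every $g\in GL(d)$. By continuity, a singular matrix sends a
coherent vector to a coherent vector or to zero. Write $dx$ for the
invariant probability measure on coherent rays, represented by unit
vectors. Schur's lemma gives
\begin{equation}\label{eq:resolution}
 d_\lambda\int|x\rangle\langle x|\,dx=I_{\cQ_\lambda}.
\end{equation}

Keyl's measurement first measures $\lambda$ and then applies the POVM
\eqref{eq:resolution}. On the outcome $x=\pi_\lambda(U)v_\lambda$ it
reports $\widehat\tau_n=\tau_x:=U\diag(\lambda/n)U^\dagger$. This state
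determines $\lambda$ and the ray of $x$, and
\begin{equation}\label{eq:coefficient}
 \langle x|\pi_\lambda(X)|x\rangle
 =\prod_{k=1}^d\Delta_k(U^\dagger XU)^{\lambda_k-\lambda_{k+1}}
 =e^{-nH(\lambda/n)-n\DR(\tau_x\Vert X)};
\end{equation}
see \cite{Keyl} and \cite[Appendix~A]{HC}. The first equality is a
polynomial identity, so it also holds for singular $X$.

\section{The covariant Hoeffding exponent}

\subsection{Exponent formulas and finite-block comparison}

\begin{theorem}[Exact covariant Hoeffding exponent]\label{thm:hoeffding}
For all nonempty $\cA,\cB\subseteq\cD_d$ and all $r>0$,
\begin{equation}\label{eq:hoeffding}
 H^{\ucov}(r\mid\cA\mid\cB)=H^{\mathrm K}(r\mid\cA\mid\cB)
 =\inf_{\rho\in\cA,\ \sigma\in\cB}\
  \inf_{\tau:\,\DR(\tau\Vert\sigma)<r}\DR(\tau\Vert\rho).
\end{equation}
\end{theorem}

For faithful $\rho$ and $\sigma$, the inner infimum equals the minimum over
$\DR(\tau\Vert\sigma)\le r$ by \cite[Theorem~3.2]{HC}.

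\begin{theorem}[Exact covariant Chernoff exponent]\label{thm:chernoff}
For $L\ge2$ and $\rho_1,\dots,\rho_L\in\cD_d$, the covariant Chernoff
exponent equals
\begin{equation}\label{eq:chernoff}
 \min_{i\ne j}\ \inf_{\tau\in\cD_d}
 \max\{\DR(\tau\Vert\rho_i),\DR(\tau\Vert\rho_j)\},
\end{equation}
and Keyl's measurement attains it.
\end{theorem}

The finite-block statement makes no reference to the hypotheses.

\begin{theorem}[One Keyl rule for all input states]\label{thm:comparison}
There is a constant $C_d$, depending only on $d$, with the following
property. Let $T_1,\dots,T_L$ be the effects of a randomized rule applied
to a covariant measurement on $n$ copies. Then some deterministic rule for
Keyl's measurement has effects $T^{\mathrm K}_1,\dots,T^{\mathrm K}_L$ with
\begin{equation}\label{eq:comparison}
 \Tr X^{\otimes n}(I-T_j^{\mathrm K})
 \le C_d(n+1)^{5d^2}\Tr X^{\otimes n}(I-T_j)
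\end{equation}
for every $j$ and every $X\in\cD_d$.
\end{theorem}

For $L=2$, this bounds both $\alpha_n$ and $\beta_n$. After the direct
bounds we prove one inequality inside a Schur block
(Proposition~\ref{prop:block}). It implies both converses and
Theorem~\ref{thm:comparison}.

\subsection{Direct bounds}

Under $X^{\otimes n}$, the Keyl outcome has density
$m_\lambda d_\lambda\langle x|\pi_\lambda(X)|x\rangle$. There are at most
$(n+1)^d$ partitions, so \eqref{eq:dims} and \eqref{eq:coefficient} give,
for any event $\{\widehat\tau_n\in G\}$,
\begin{equation}\label{eq:sanov}
 \Pr\nolimits_X\{\widehat\tau_n\in G\}
 \le(n+1)^{d(d+1)/2}\exp\Bigl(-n\inf_{\tau\in G}\DR(\tau\Vert X)\Bigr).
\end{equation}

For Theorem~\ref{thm:hoeffding}, use Hoeffding's threshold rule~\cite{Hoe}
as in \cite[Proposition~3.8]{HC}: reject exactly when
$\DR(\widehat\tau_n\Vert\sigma)<r$ for some $\sigma\in\cB$. The rejection
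set is open in each block by \eqref{eq:coefficient}. By \eqref{eq:sanov},
the type-II exponent is at least $r$ and the type-I exponent is at least
the right side of \eqref{eq:hoeffding}.

For Theorem~\ref{thm:chernoff}, output the first index $j$ that minimizes
$\DR(\widehat\tau_n\Vert\rho_j)$. If the output differs from $i$, then
$\DR(\widehat\tau_n\Vert\rho_i)$ is at least the value
\eqref{eq:chernoff}. Now apply \eqref{eq:sanov} with $X=\rho_i$.

\subsection{One rotation for two coherent vectors}

Fix $\lambda$. Put $\ell=(\sum_i\lambda_i^2)^{1/2}$ and
\[
 \delta(g)=\tfrac12\|\log gg^\dagger\|_2,\qquad g\in GL(d).
\]
The function $\delta$ vanishes exactly on $U(d)$, is smooth elsewhere, and
has compact sublevel sets. Every weight of $\pi_\lambda$ is a convex
combination of permutations of $\lambda$, so its Euclidean norm is at most
$\ell$. The singular value decomposition therefore gives
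\begin{equation}\label{eq:growth}
 \|\pi_\lambda(g)\|\le e^{\ell\delta(g)}.
\end{equation}

For a single function, the next statement would be a growth bound of
Bernstein--Walsh type, proved by subharmonicity. A minimum of two
subharmonic functions need not be subharmonic, so we use a differential
identity satisfied by coherent vectors.

\begin{proposition}[Maximum principle for two matrix coefficients]
\label{prop:maximum}
Let $v\in\cQ_\lambda$, let $y_1,y_2$ be coherent, and put
$F_j(g)=\langle v|\pi_\lambda(g)|y_j\rangle$. For every $g\in GL(d)$,
\[
 \min_{j=1,2}|F_j(g)|\le e^{\ell\delta(g)}
 \max_{U\in U(d)}\min_{j=1,2}|F_j(U)| .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: The logarithmic gradients.}
At a point with $F_j(g)\ne0$, define the matrix $P_j$ by
\[
 \Tr P_jZ=\frac1{\ell F_j(g)}\,\frac{d}{dz}F_j(e^{zZ}g)\Big|_{z=0}
 \qquad(Z\in\mathbb C^{d\times d}).
\]
The vector $\pi_\lambda(g)y_j$ is coherent, so it is a highest-weight
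vector for some orthonormal basis of $\mathbb C^d$. In that basis,
$\Tr P_jZ=\ell^{-1}\sum_i\lambda_iZ_{ii}$ for every upper triangular $Z$.
Thus $P_j$ is upper triangular with diagonal $\lambda/\ell$, and
\begin{equation}\label{eq:eikonal}
 \Tr P_j^2=1 .
\end{equation}

\textbf{Step 2: A penalized maximum.}
By rescaling $v$, it suffices to assume $\min_j|F_j|<1$ on $U(d)$ and to
prove $\min_j|F_j|\le e^{\ell\delta}$ on $GL(d)$. The functions
\[
 \varphi_j=\bigl(\ell^{-1}\log|F_j|-\delta\bigr)_+
\]
are continuous, and they are bounded by \eqref{eq:growth}. Their product
vanishes on $U(d)$. Suppose that it is positive somewhere. For small
$\eta>0$, the function
\[
 \Psi=\varphi_1\varphi_2-\eta\delta
\]
then attains a positive maximum at some $g\in GL(d)$. Both $\varphi_j(g)$
are positive, so $g\notin U(d)$ and $\Psi$ is smooth near $g$. Write
$g=e^{\delta(g)A}U$ with $U$ unitary, $A$ Hermitian, and $\Tr A^2=1$.

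\textbf{Step 3: The first-order condition.}
Differentiating $\delta^2=\frac14\Tr(\log gg^\dagger)^2$ shows that the
derivative of $\delta(e^{tZ}g)$ at real $t=0$ is $\re\Tr AZ$. The
derivative of $\varphi_j$ is therefore $\re\Tr(P_j-A)Z$. Put
$a=\varphi_2(g)$, $b=\varphi_1(g)$, and $c=a+b+\eta$. Since $\Psi$ is
stationary in every complex direction $Z$,
\[
 aP_1+bP_2=cA .
\]
Square the identity $bP_2=cA-aP_1$ and take the trace. By
\eqref{eq:eikonal}, $b^2=c^2-2ac\Tr P_1A+a^2$. Exchanging the indices
gives a second equation. Hence
\[
 \theta_1:=\Tr P_1A-1=\frac{(b+\eta)^2-b^2}{2ac},\qquad
 \theta_2:=\Tr P_2A-1=\frac{(a+\eta)^2-a^2}{2bc}
\]
are both real and positive.

\textbf{Step 4: The second-order condition.}
Restrict to the complex curve $z\mapsto e^{zA}g$ near $z=0$. On this curve
$\delta=\delta(g)+\re z$. Thus $\delta$, $\varphi_1$, and $\varphi_2$ are
harmonic functions of $z$, and
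$\varphi_j=\varphi_j(g)+\theta_j\re z+O(|z|^2)$. The Laplacian of $\Psi$ at
$z=0$ is
\[
 2\,\nabla\varphi_1\cdot\nabla\varphi_2=2\theta_1\theta_2>0,
\]
which is impossible at a maximum.
\end{proof}

\begin{corollary}[A common rotation]\label{cor:rotation}
Let $v\in\cQ_\lambda$ be a unit vector, let $x$ be a unit coherent vector,
and let $y_1,y_2$ be coherent with $|\langle x|y_j\rangle|=1$. Some unitary
$U$ satisfies $|\langle v|\pi_\lambda(U)|y_j\rangle|^2\ge1/d_\lambda$ for
both $j=1$ and $j=2$.
\end{corollary}

\begin{proof}
After rotating $x,y_1,y_2$ together, we may assume $x=v_\lambda$. By
\eqref{eq:resolution}, there is a unitary $V$ with
$|\langle v|\pi_\lambda(V)|v_\lambda\rangle|^2\ge1/d_\lambda$. Let
$g_t=V\exp(t\diag(\lambda)/\ell)$, so that $\delta(g_t)=t$ for $t\ge0$.
Every weight $\nu\ne\lambda$ has $\nu\cdot\lambda<\ell^2$. Hence
\[
 e^{-\ell t}\pi_\lambda(g_t)\longrightarrow
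 \pi_\lambda(V)|v_\lambda\rangle\langle v_\lambda|\qquad(t\to\infty).
\]
Apply Proposition~\ref{prop:maximum} at $g_t$ and take the limit.
\end{proof}

\subsection{Converse bounds}

We next pass from one rotation to a set of rotations of inverse polynomial
measure. The following lemma assumes no upper bound on the two functions.
This is why the final constants do not depend on the states.

\begin{lemma}[Volume of a common superlevel set]\label{lem:volume}
There is $c_d>0$ such that the following holds. If $F_1,F_2$ are
homogeneous polynomials of degree $n\ge1$ in the matrix entries, and
$|F_1(U_0)|,|F_2(U_0)|\ge1$ at some unitary $U_0$, then
\[
 \int\min_j|F_j(U)|^2\,dU\ge\gamma_n:=c_d(n+1)^{-9d^2/2}.
\]
\end{lemma}

Appendix~\ref{app:volume} contains the proof.

Given a covariant POVM $M$, compress its effects to the block $\lambda$ and
take the normalized partial trace over the multiplicity space. This gives a
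covariant POVM $M_\lambda$ on $\cQ_\lambda$, and
\begin{equation}\label{eq:blocks}
 \Tr X^{\otimes n}M(f)=\sum_\lambda m_\lambda\Tr\pi_\lambda(X)M_\lambda(f).
\end{equation}

\begin{proposition}[Testing inequality in one Schur block]\label{prop:block}
Let $M$ be covariant, and let $f_1,f_2:\Omega\to[0,1]$ be Borel functions
with $f_1+f_2\ge1$. For $x,y_1,y_2$ as in Corollary~\ref{cor:rotation},
\[
 \langle y_1|M_\lambda(f_1)|y_1\rangle
 +\langle y_2|M_\lambda(f_2)|y_2\rangle\ge\gamma_n .
\]
\end{proposition}

\begin{proof}
We reduce to a single vector as in \cite[Appendix~J]{HC}. Let $\nu$ be the
probability measure $\Tr M_\lambda(\cdot)/d_\lambda$. By the
Radon--Nikodym theorem, $M_\lambda(d\omega)=S(\omega)\nu(d\omega)$ with
$S(\omega)\ge0$ and $\Tr S(\omega)=d_\lambda$. Covariance gives, for every
unitary $U$,
\[
 M_\lambda(f)=\int f(U^{-1}\omega)\,
 \pi_\lambda(U)^\dagger S(\omega)\pi_\lambda(U)\,\nu(d\omega).
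\]
Average over $U$ and use $f_1+f_2\ge1$. The sum in the statement is at
least
\[
 \int\!\!\int\min_j\,
 \langle y_j|\pi_\lambda(U)^\dagger S(\omega)\pi_\lambda(U)|y_j\rangle
 \,dU\,\nu(d\omega).
\]
The inner integral is a concave function of $S(\omega)$, and $S(\omega)$ is
a convex combination of operators $d_\lambda|v\rangle\langle v|$ with
$\|v\|=1$. For each such operator the inner integral is at least
$\gamma_n$, by Corollary~\ref{cor:rotation} and Lemma~\ref{lem:volume}
applied to $F_j(g)=d_\lambda^{1/2}\langle v|\pi_\lambda(g)|y_j\rangle$.
\end{proof}

\begin{corollary}[Finite-block converse]\label{cor:converse}
Let $T$ be a covariant test on $n$ copies. If $\tau$ has spectrum
$\lambda/n$, and $\DR(\tau\Vert\rho)$ and $\DR(\tau\Vert\sigma)$ are finite,
then
\begin{equation}\label{eq:converse}
 e^{n\DR(\tau\Vert\rho)}\Tr\rho^{\otimes n}(I-T)
 +e^{n\DR(\tau\Vert\sigma)}\Tr\sigma^{\otimes n}T
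 \ge\gamma_n(n+d)^{-d(d+1)/2}.
\end{equation}
\end{corollary}

\begin{proof}
Write $\tau=\tau_x$. For $X\in\{\rho,\sigma\}$, put
$b_X=\langle x|\pi_\lambda(X)|x\rangle>0$ and $y_X=\pi_\lambda(X)x/b_X$.
The vector $y_X$ is coherent and $\langle x|y_X\rangle=1$. The
Cauchy--Schwarz inequality gives
$\pi_\lambda(X)\ge b_X|y_X\rangle\langle y_X|$. By \eqref{eq:blocks},
\eqref{eq:dims}, and \eqref{eq:coefficient}, every Borel
$f:\Omega\to[0,1]$ satisfies
\[
 e^{n\DR(\tau\Vert X)}\Tr X^{\otimes n}M(f)
 \ge(n+d)^{-d(d+1)/2}\langle y_X|M_\lambda(f)|y_X\rangle .
\]
Use this for the rejection rule under $\rho$ and the acceptance rule under
$\sigma$, and apply Proposition~\ref{prop:block}.
\end{proof}

\begin{proof}[Completion of the proofs of Theorems~\ref{thm:hoeffding}
and~\ref{thm:chernoff}]
Let $\tau=U\diag(t)U^\dagger$ have rank $k$. Put
$\lambda_i=\lfloor nt_i\rfloor$ for $i\ge2$, place the remaining boxes in
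the first row, and let $\tau_n=U\diag(\lambda/n)U^\dagger$. If
$\DR(\tau\Vert X)$ is finite, then $\Delta_k(U^\dagger XU)>0$, and so all
earlier minors are positive too. Only these minors occur in
$\DR(\tau_n\Vert X)$. Hence $\DR(\tau_n\Vert X)\to\DR(\tau\Vert X)$.

Consider covariant tests with type-II exponent at least $r$. Take
$\rho\in\cA$, $\sigma\in\cB$, and $\tau$ with $\DR(\tau\Vert\sigma)<r$ and
$\DR(\tau\Vert\rho)<\infty$. In \eqref{eq:converse} for $\tau_n$, the
second term decays exponentially and the right side decays polynomially.
Therefore $\limsup_n(-n^{-1}\log\alpha_n)\le\DR(\tau\Vert\rho)$. Taking the
infimum proves Theorem~\ref{thm:hoeffding}.

For a rule with $L$ decisions and $i\ne j$, apply \eqref{eq:converse} to
$\rho_i$, $\rho_j$, and $T=T_i\le I-T_j$. It bounds the decay rate of the
larger of the two errors by
$\max\{\DR(\tau\Vert\rho_i),\DR(\tau\Vert\rho_j)\}$ whenever this is
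finite. This proves Theorem~\ref{thm:chernoff}.
\end{proof}

\subsection{A single Keyl rule for all states}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Write $T_j=M(f_j)$. In the block $\lambda$, let $O_j$ be the open set of
coherent rays $x$ for which some coherent $y$ satisfies
\[
 \langle y|M_\lambda(1-f_j)|y\rangle<\frac{\gamma_n}2|\langle x|y\rangle|^2 .
\]
Such a $y$ can be scaled so that $\langle x|y\rangle=1$. Since
$(1-f_i)+(1-f_j)\ge1$ for $i\ne j$, Proposition~\ref{prop:block} shows that
the sets $O_j$ are disjoint. Let the Keyl rule output $j$ on $O_j$, and
output $1$ outside their union.

Let $N_{\lambda,j}$ be the effect on $\cQ_\lambda$ of the event that the
output is not $j$. This event lies in the complement of $O_j$, so every
coherent $y$ satisfies
\[
 \langle y|N_{\lambda,j}|y\rangle
 \le d_\lambda\int_{O_j^c}|\langle x|y\rangle|^2\,dx
 \le\frac{2d_\lambda}{\gamma_n}\langle y|M_\lambda(1-f_j)|y\rangle .
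\]
Conjugating \eqref{eq:resolution} by $\pi_\lambda(X^{1/2})$ expresses
$\pi_\lambda(X)$ as a positive integral of operators $|y\rangle\langle y|$
with $y$ coherent or zero. Thus
\[
 \Tr\pi_\lambda(X)N_{\lambda,j}
 \le\frac{2d_\lambda}{\gamma_n}\Tr\pi_\lambda(X)M_\lambda(1-f_j)
 \qquad(X\in\cD_d).
\]
Sum with weights $m_\lambda$. By \eqref{eq:blocks} and \eqref{eq:dims},
this gives \eqref{eq:comparison} with $C_d=2/c_d$.
\end{proof}

\section{The Stein exponent at small error}\label{sec:stein}

\subsection{Cubic bounds}

\begin{theorem}[Order of the gain over Keyl's Stein exponent]\label{thm:stein}
Let $\rho,\sigma$ be faithful. Let $s$ be the number of distinct
eigenvalues of $\rho$, and put
$\kappa=\lambda_{\max}(\sigma)/\lambda_{\min}(\sigma)$.

\noindent\textbf{(i) Lower bound.} If $s=d$ and $[\rho,\sigma]\ne0$, there
is $c=c(\rho,\sigma)>0$ such that
\[
 B^{\ucov}_\epsilon(\rho\Vert\sigma)\ge\DR(\rho\Vert\sigma)+c\,\epsilon^3
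 \qquad(0<\epsilon<1).
\]
\textbf{(ii) Upper bound.} For every faithful pair,
\[
 B^{\ucov}_\epsilon(\rho\Vert\sigma)
 \le\DR(\rho\Vert\sigma)+\frac{\pi^2}{12}(s-1)^2\kappa\,\epsilon^3
 \qquad(0<\epsilon<1).
\]
\end{theorem}

Part (ii) improves the order $\epsilon^{1/(s-1)}$ of
\cite[Theorem~4.6]{HC}, at the price of a constant that depends on
$\sigma$.

Take $\rho=\diag(p)$ with $p$ nonincreasing. Let $H_\rho$ be the group of
unitaries commuting with $\rho$, with Haar probability measure $\mu$, and
put $\sigma_h=h^\dagger\sigma h$. We use the following result.

\begin{proposition}[Hayashi and Cheng {\cite[Theorem~4.1 and Lemma~I.2]{HC}}]
\label{prop:HC}
There are numbers $E_\rho(K)$, defined for nonempty compact
$K\subseteq H_\rho$, such that
\[
 B^{\ucov}_\epsilon(\rho\Vert\sigma)=\max_{\mu(K)\ge1-\epsilon}E_\rho(K).
\]
If $R<E_\rho(K)$, there are effects $0\le T_n\le I$ with
$\Tr\rho^{\otimes n}T_n\to1$ and
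\begin{equation}\label{eq:uniform}
 \sup_{h\in K}\Tr\sigma_h^{\otimes n}T_n\le e^{-nR}
 \quad\text{for all large }n.
\end{equation}
Conversely, if arbitrary effects satisfy \eqref{eq:uniform} and
$\liminf_n\Tr\rho^{\otimes n}T_n>0$, then $R\le E_\rho(K)$.
\end{proposition}

\subsection{Direct bound}

We modify the highest-weight vector so that its response to $\sigma_h$
decreases for most phases $h$. The modification uses a polynomial that is
smaller than its value at the origin on the whole unit circle, apart from
two short arcs.

\begin{lemma}[A polynomial with two peaks]\label{lem:peak}
There is an absolute constant $S_0\ge2$ such that, for every integer
$m\ge S_0$, some polynomial $q$ with $q(0)=1$ satisfies
\[
 |q(z)|\le(1+|z|^2)^{72m^2},\qquad
 |q(z)|\le e^{-1/(4m)}(1+|z-\zeta|^2)^{72m^2}
\]
for all $z\in\mathbb C$ and all $\zeta$ with $|\zeta|=1$ and
$|1-\zeta^2|\ge S_0/m$.
\end{lemma}

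The polynomial is constructed in Appendix~\ref{app:peak}.

\begin{proof}[Proof of Theorem~\ref{thm:stein}(i)]
\textbf{Step 1: The retained phases.}
Since $\sigma$ is Hermitian and not diagonal, it fails to preserve
$\operatorname{span}(e_1,\dots,e_k)$ for some $k<d$. Put
$\Sigma=\wedge^k\sigma$, $e=e_1\wedge\dots\wedge e_k$, and
$\Delta=\langle e|\Sigma|e\rangle=\Delta_k(\sigma)$. Some standard basis
vector $e'\ne e$ of $\wedge^k\mathbb C^d$ has
$a:=\langle e'|\Sigma|e\rangle/\Delta\ne0$. Set
$c_0=|a|^2\Delta/\|\Sigma\|$. Positivity of $\Sigma$ gives
$c_0\le\min\{1,|a|^2\}$.

Here $H_\rho$ is the diagonal torus. For $\Sigma_h=\wedge^k\sigma_h$ we
have $\langle e'|\Sigma_h|e\rangle=a\Delta\chi(h)$, where $\chi$ is a
nontrivial character. Let
\[
 m=\lceil S_0/\epsilon\rceil,\qquad
 K=\{h\in H_\rho:|1-\chi(h)^2|\ge S_0/m\}.
\]
As $\chi^2$ is uniformly distributed on the circle,
$\mu(K)\ge1-S_0/(2m)\ge1-\epsilon$.

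\textbf{Step 2: The modified vector.}
For a partition $\lambda$, put $N=\lambda_k-\lambda_{k+1}$,
$J=\lfloor c_0N/(288m^2)\rfloor$, and $Q=q^J$. Lemma~\ref{lem:peak} and the
inequality $(1+t)^{c_0}\le1+c_0t$ give
\begin{align}
 |Q(z)|^2&\le(1+|az|^2)^{N/2},\label{eq:Q1}\\
 |Q(z)|^2&\le\exp\bigl(-\tfrac J{2m}\bigr)(1+c_0|z-\chi(h)|^2)^{N}
 \qquad(h\in K).\label{eq:Q2}
\end{align}
In particular $\deg Q\le N$. Define
$w_0\in\Sym^N\operatorname{span}(e,e')$ by the polynomial identity
\[
 \langle w_0|x^{\otimes N}\rangle=\langle e|x\rangle^NQ(z),\qquad
 z=\frac{\langle e'|x\rangle}{a\langle e|x\rangle}.
\]
For a unit vector $x$ in this plane, \eqref{eq:Q1} gives
$|\langle w_0|x^{\otimes N}\rangle|^2\le|\langle e|x\rangle|^N$. For
uniformly distributed $x$, the quantity $|\langle e|x\rangle|^2$ is uniform
on $[0,1]$. The qubit case of \eqref{eq:resolution} therefore yields
$\|w_0\|^2\le(N+1)/(N/2+1)\le2$.

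Realize $\cQ_\lambda$ as the subrepresentation of
$\bigotimes_j(\wedge^j\mathbb C^d)^{\otimes(\lambda_j-\lambda_{j+1})}$
generated by
$v_\lambda=\bigotimes_j(e_1\wedge\dots\wedge e_j)^{\otimes(\lambda_j-\lambda_{j+1})}$.
Replace the factor $e^{\otimes N}$ of $v_\lambda$ by $w_0$, and project
orthogonally onto $\cQ_\lambda$. The resulting vector $w_\lambda$ has
$\|w_\lambda\|^2\le2$ and $\langle w_\lambda|v_\lambda\rangle=Q(0)=1$.

\textbf{Step 3: The response to the alternatives.}
Fix $h\in K$ and a unitary $U$. Then
\[
 \pi_\lambda(\sigma_h^{1/2}U)v_\lambda
 =\bigotimes_jx_j^{\otimes(\lambda_j-\lambda_{j+1})},\qquad
 x_j=\wedge^j(\sigma_h^{1/2}U)\,e_1\wedge\dots\wedge e_j .
\]
By Cauchy--Schwarz,
$|\langle e_1\wedge\dots\wedge e_j|x_j\rangle|^2\le\Delta_j(\sigma_h)=\Delta_j(\sigma)$.
For $x=x_k$ with $\langle e|x\rangle\ne0$, write
$x=\langle e|x\rangle(\Sigma_he/\Delta+y)$. Then $y\perp e$ and
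$\langle e'|y\rangle=a(z-\chi(h))$, so
\[
 1=\langle x|\Sigma_h^{-1}|x\rangle
 =|\langle e|x\rangle|^2\Bigl(\frac1\Delta+\langle y|\Sigma_h^{-1}|y\rangle\Bigr)
 \ge\frac{|\langle e|x\rangle|^2}{\Delta}\bigl(1+c_0|z-\chi(h)|^2\bigr).
\]
With \eqref{eq:Q2}, this gives
$|\langle w_0|x^{\otimes N}\rangle|^2\le\exp(-\frac J{2m})\Delta^N$. The
bound extends to all $U$ by continuity. Multiply the bounds for the tensor
factors and integrate using \eqref{eq:resolution}:
\begin{equation}\label{eq:response}
 \langle w_\lambda|\pi_\lambda(\sigma_h)|w_\lambda\rangle
 \le d_\lambda\exp\bigl(-\tfrac J{2m}\bigr)
 \prod_j\Delta_j(\sigma)^{\lambda_j-\lambda_{j+1}}.
\end{equation}

\textbf{Step 4: The test.}
Let $Y_n=\{\lambda:\|\lambda/n-p\|_1\le n^{-1/3}\}$ and
\[
 T_n=\bigoplus_{\lambda\in Y_n}
 \tfrac12|w_\lambda\rangle\langle w_\lambda|\otimes I_{m_\lambda}\le I .
\]
Write $p^\lambda=\prod_ip_i^{\lambda_i}$. Since
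$\pi_\lambda(\rho)\ge p^\lambda|v_\lambda\rangle\langle v_\lambda|$, we have
$\Tr\rho^{\otimes n}T_n\ge\frac12\sum_{Y_n}m_\lambda p^\lambda$. Weyl's
character formula gives $\Tr\pi_\lambda(\rho)\le Cp^\lambda$ with
$C=d!/\prod_{i<j}(p_i-p_j)$. Hence
$\sum_\lambda m_\lambda p^\lambda\ge1/C$. The terms outside $Y_n$
contribute $o(1)$, by the bound
$m_\lambda p^\lambda\le\exp(-nD(\lambda/n\Vert p))$ and Pinsker's
inequality. Thus $\liminf_n\Tr\rho^{\otimes n}T_n>0$.

By \eqref{eq:response} and \eqref{eq:dims}, the bound \eqref{eq:uniform}
holds for every
\[
 R<\DR(\rho\Vert\sigma)+\frac{c_0(p_k-p_{k+1})}{576\,m^3}.
\]
Proposition~\ref{prop:HC} and $m\le2S_0/\epsilon$ finish the proof.
\end{proof}

\subsection{Converse bound}

We restrict to one circle of phases. The average of the normalized log
acceptance probability over this circle is at least
$-\DR(\rho\Vert\sigma)-o(1)$, which refines the worst-case bound
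of~\cite{HF}. A lower bound on the second derivative then limits the
contribution of the discarded arcs.

\begin{proof}[Proof of Theorem~\ref{thm:stein}(ii)]
Take a compact $K$ with $\mu(K)\ge1-\epsilon$, a rate $R<E_\rho(K)$, and
effects $T_n$ from Proposition~\ref{prop:HC}. Let $\xi$ be the diagonal
matrix with $\xi_i=a$ when $p_i$ is the $a$th largest distinct eigenvalue.
By Fubini's theorem, for some $h\in H_\rho$ the closed set
\[
 \Theta=\{\theta\in\mathbb R/2\pi\mathbb Z:he^{-i\theta\xi}\in K\}
\]
has length at least $2\pi(1-\epsilon)$. Put
\[
 \omega_\theta=e^{i\theta\xi}\sigma_he^{-i\theta\xi},\qquad
 \psi_n(\theta)=\frac1n\log\Tr\omega_\theta^{\otimes n}T_n .
\]
For large $n$, the function $\psi_n$ is smooth and is at most $-R$ on
$\Theta$.

\textbf{Step 1: The average over the circle.}
Write $\sigma_h=WW^\dagger$ with $W$ lower triangular. The matrix $W(\zeta)$
with entries $\zeta^{\xi_i-\xi_j}W_{ij}$ is a polynomial in $\zeta$, and
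$W(e^{i\theta})W(e^{i\theta})^\dagger=\omega_\theta$. The positive definite
matrix $\widehat\sigma=W(0)W(0)^\dagger$ commutes with $\rho$. It has the
same leading principal minors as $\sigma_h$, because $W(0)$ and $W$ are
triangular with the same diagonal. By \eqref{eq:DR},
\[
 \Tr\rho(\log\rho-\log\widehat\sigma)=\DR(\rho\Vert\sigma).
\]
The function $\log\|T_n^{1/2}W(\zeta)^{\otimes n}\|_2^2$ is subharmonic.
The submean inequality and the converse part of Stein's lemma~\cite{HP,ON},
applied to $\widehat\sigma/\Tr\widehat\sigma$, give
\begin{equation}\label{eq:mean}
 \frac1{2\pi}\int_0^{2\pi}\psi_n\,d\theta
 \ge\frac1n\log\Tr\widehat\sigma^{\otimes n}T_n
 \ge-\DR(\rho\Vert\sigma)-o(1).
\end{equation}

\textbf{Step 2: The second derivative.}
Fix $\theta$, and put
\[
 B=\omega_\theta^{-1/2}\bigl(\xi-\tfrac{s+1}2I\bigr)\omega_\theta^{1/2},
 \qquad Y=i(B-B^\dagger).
\]
Then $\|B\|^2\le\Gamma:=(s-1)^2\kappa/4$, and
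\begin{align*}
 \omega_\theta^{-1/2}\omega_{\theta+t}\,\omega_\theta^{-1/2}
 =e^{itB}e^{-itB^\dagger}
 &=e^{tY}+\tfrac{t^2}2(BB^\dagger-B^\dagger B)+O(|t|^3)\\
 &\ge\bigl(1-\tfrac12\Gamma t^2-O(|t|^3)\bigr)e^{tY}.
\end{align*}
The function
$t\mapsto\Tr(\omega_\theta^{1/2}e^{tY}\omega_\theta^{1/2})^{\otimes n}T_n$
is a nonnegative combination of real exponentials, so it is log-convex.
Therefore
\[
 \psi_n(\theta+t)+\psi_n(\theta-t)-2\psi_n(\theta)\ge-\Gamma t^2-O(|t|^3),
\]
and hence $\psi_n''\ge-\Gamma$.

\textbf{Step 3: The discarded arcs.}
On a component $(\theta_0,\theta_1)$ of the complement of $\Theta$, Step~2
gives
$\psi_n(\theta)\le-R+\frac\Gamma2(\theta-\theta_0)(\theta_1-\theta)$. The
last term integrates to $\Gamma(\theta_1-\theta_0)^3/12$. The components
have total length at most $2\pi\epsilon$, so
\[
 \frac1{2\pi}\int_0^{2\pi}\psi_n\,d\theta\le-R+\frac{\pi^2}3\Gamma\epsilon^3 .
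\]
Compare with \eqref{eq:mean}. Let $n\to\infty$ and then
$R\uparrow E_\rho(K)$, and maximize over $K$.
\end{proof}

\begin{remark}[The comparison factor must grow]\label{rem:unbounded}
Suppose that \eqref{eq:comparison} held with a constant factor $C\ge1$ for
infinitely many $n$. Take states as in Theorem~\ref{thm:stein}(i) and
$\epsilon=1/(2C)$. Along this subsequence we would obtain Keyl tests with
$\alpha_n\le1/2$ and type-II exponent greater than $\DR(\rho\Vert\sigma)$.
But Keyl's Stein exponent equals $\DR(\rho\Vert\sigma)$ at every tolerance
\cite[Theorem~3.1]{HC}. Thus the best factor tends to infinity for every
$d\ge2$.
\end{remark}

\section{Discussion and open problems}

When both errors must decay exponentially, no covariant measurement
improves on Keyl's exponents in any finite dimension. At a fixed tolerance
$\epsilon$, and for the pairs in Theorem~\ref{thm:stein}(i), other
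covariant measurements do better by an amount of order $\epsilon^3$.

Three questions remain. We have not optimized the degree $5d^2$ in
Theorem~\ref{thm:comparison}; for a fixed faithful qubit pair,
\cite[Theorem~4.14]{HC} gives degree four with a state-dependent constant.
That theorem also gives a scalar dual formula for the qubit exponent, which
implies convexity in $r$. Our proof does not use convexity, and we do not
know whether it holds for $d>2$. Finally, the exact order of the Stein gain
is open when $\rho$ has repeated eigenvalues and does not commute with
$\sigma$.

\appendix

\section{Proof of the volume estimate}\label{app:volume}

The following lemma is a polynomial version of Beurling's estimate for the
set where an analytic function is small~\cite{Beu}. We give a direct proof.

\begin{lemma}[Logarithmic measure of a sublevel set]\label{lem:log}
Let $p$ be a polynomial of degree at most $m$ with $p(0)=1$, and let
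$E=\{t>0:|p(t)|<1/e\}$. Then $\int_Edt/t\le2\log(m+1)+6$.
\end{lemma}

\begin{proof}
We may assume that the degree is exactly $m\ge1$. Replacing each zero by
its modulus does not increase $|p(t)|$ for $t>0$. So assume
$p(t)=\prod_i(1-t/a_i)$ with $a_i>0$. Choose $R>0$ with $p(-R)=e^m$.

For $t>0$, the function $\log(p(-t)/|p(t)|)$ is nonnegative, and it is at
least $m$ on $E\cap[R,\infty)$. Its integral against $dt/t$ is
\[
 m\int_0^\infty\log\frac{1+t}{|1-t|}\,\frac{dt}t=\frac{m\pi^2}2 .
\]
Hence $\int_{E\cap[R,\infty)}dt/t\le\pi^2/2$.

For the remaining part, let $G(z)=1+\sum_i\Log(1-z/a_i)$, with principal
logarithms. Off the real axis, $\im G(z)$ and $\im z$ have opposite signs.
On $(-\infty,\min_ia_i)$, the function $G$ decreases and has a single zero
$t_0>0$. Thus $\Log G$ is holomorphic on $\mathbb C\setminus[t_0,\infty)$
and vanishes at $0$. It is $O(\log\log|z|)$ at infinity, and its finitely
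many singularities on the slit are at most logarithmic. Put
$\vartheta(t)=-\im\Log G(t+i0)\in[0,\pi]$. Cauchy's formula on the slit
plane gives
\[
 \log(m+1)=\Log G(-R)-\Log G(0)
 =\frac1\pi\int_{t_0}^\infty\vartheta(t)\Bigl(\frac1t-\frac1{t+R}\Bigr)dt .
\]
On $E$ we have $\re G=1+\log|p|<0$, so $E\subseteq(t_0,\infty)$ and
$\vartheta\ge\pi/2$ almost everywhere on $E$. It follows that
$\int_{E\cap(0,R)}dt/t\le2\log(m+1)+\log2$. Finally,
$\pi^2/2+\log2<6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Use the Cayley chart $U(A)=(I+iA)(I-iA)^{-1}U_0$ on the $d^2$-dimensional
space of Hermitian matrices. On $\|A\|_2\le1$, the density of Haar measure
in this chart has a positive lower bound that depends only on $d$.

Fix $A$ with $\|A\|_2=1$. By homogeneity and Cramer's rule,
\[
 p_j(t)=\det(I-itA)^n\,\frac{F_j(U(tA))}{F_j(U_0)}
\]
is a polynomial of degree at most $nd$, with $p_j(0)=1$. For
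$0\le t\le t_1:=n^{-1/2}$ we have $|\det(I-itA)|^n\le e^{1/2}$, so
$|F_j(U(tA))|\ge e^{-1/2}|p_j(t)|$.

Put $t_2=t_1e^{-13}(nd+1)^{-4}$, and let $\mathcal G$ be the set of
$t\in[t_2,t_1]$ where both $|p_j(t)|\ge1/e$. The interval has logarithmic
measure $4\log(nd+1)+13$. Lemma~\ref{lem:log}, applied to both polynomials,
gives $\int_{\mathcal G}dt/t\ge1$. Therefore
\[
 \int_0^1\min_j|F_j(U(tA))|^2\,t^{d^2-1}dt\ge e^{-3}t_2^{d^2}.
\]
Integrate over the directions $A$ and use
$t_2\ge e^{-13}d^{-4}(n+1)^{-9/2}$.
\end{proof}

\section{Construction of the polynomial with two peaks}\label{app:peak}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
All implied constants are absolute. For $y\in\mathbb C$, put
\[
 u=m(1-y),\qquad g=\frac{1-y^m}{u}=\frac1m\sum_{j=0}^{m-1}y^j,\qquad
 F=\frac{1-g^3}{u},\qquad P=1+F+F^2 .
\]
Since $g(1)=1$, the function $P$ is a polynomial in $y$ of degree less than
$6m$. We take $q(z)=P(z^2)/P(0)$. For small $F$,
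\begin{equation}\label{eq:logP}
 \Log P=F+\tfrac12F^2+O(|F|^3).
\end{equation}
As $F(0)=m^{-1}-m^{-4}$, this gives $\log P(0)\ge1/m$ for all large $m$.

\textbf{Step 1: Growth.}
On the unit disc, $|g|\le1$ and $|1-g|\le|u|/2$. Thus $|F|\le3/2$ and
$|P|\le5$ there. The maximum principle, applied to $P(y)/y^{6m}$ outside
the disc, gives
\begin{equation}\label{eq:Pgrowth}
 |P(y)|\le5\max\{1,|y|\}^{6m}.
\end{equation}
On the disc, the Schwarz lemma gives $|P(y)/P(0)|\le1+6|y|$. Hence
$|P(y)/P(0)|\le(1+|y|)^{9m}$ for all $y$, which proves the first inequality
of the lemma.

For the second, let $|y_0|=1$ and $u_0=m(1-y_0)$, with $|u_0|\ge S_0$. Put
$t=|y-y_0|$. We claim that, if $S_0$ is large enough,
\begin{equation}\label{eq:claim}
 \log\Bigl|\frac{P(y)}{P(0)}\Bigr|\le-\frac1{4m}+9m^2\log(1+t^2).
\end{equation}
The lemma follows by taking $y=z^2$ and $y_0=\zeta^2$. Indeed,
$|z^2-\zeta^2|\le|z-\zeta|(2+|z-\zeta|)$, so
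$1+|z^2-\zeta^2|^2\le(1+|z-\zeta|^2)^8$.

\textbf{Step 2: The case $t\ge1/m$.}
Here $\log(1+t)\le m\log(1+t^2)$ and $m^2\log(1+t^2)\ge\log2$. Since
$|y|\le1+t$ and $\log5+\frac14<3\log2$, the claim follows from
\eqref{eq:Pgrowth}.

\textbf{Step 3: The case $t<1/m$.}
Here $|y|^m\le e$ and $|u-u_0|=mt<1$. Thus $|g|\le4/|u|$ and
$F=u^{-1}+O(|u_0|^{-4})$. By \eqref{eq:logP},
\[
 \log|P(y)|=\re\frac1u+\frac12\re\frac1{u_0^2}+O(|u_0|^{-3}).
\]
We have $|u^{-1}-u_0^{-1}|\le2mt|u_0|^{-2}\le m^2t^2+|u_0|^{-4}$. Since
$|y_0|=1$, we also have
\[
 \re\frac1{u_0}=\frac1{2m},\qquad
 \re\frac1{u_0^2}=\frac1{2m^2}-\frac1{|u_0|^2}.
\]
For sufficiently large $S_0$, it follows that
\[
 \log|P(y)|\le\frac1{2m}+\frac1{4m^2}+m^2t^2
 -\frac1{2|u_0|^2}+O(|u_0|^{-3})\le\frac3{4m}+m^2t^2 .
\]
Subtract $\log P(0)\ge1/m$ and use $t^2\le2\log(1+t^2)$ to obtain
\eqref{eq:claim}.
\end{proof}

\end{document}
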